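# A short proof of interval-wise consistency for the Haar-Fisz volatility matrix estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, elementary proof of Fryzlewicz's theorem on Haar-Fisz estimation of large, sparse, piecewise constant volatility matrices. As in that theorem, the returns are independent and Gaussian with unit variances, the dimension grows at most polynomially, and the neighbouring jumps and non-zero entries are large enough to be detected. One maximal inequality supplies all the tail bounds, and each neighbouring jump is detected by one explicitly computed Haar coefficient. The original thresholds and operator norm error bounds are kept, with their constants, for both hard and soft thresholding. The bound for the inverse is proved when the error bound for the matrix is at most half the lower bound on its eigenvalues. A condition of this kind is implicit in the original proof, and we show by example that the hard thresholding statement is false without one.

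## 1 Introduction

A sparse covariance matrix can be estimated consistently in the operator norm by thresholding the sample covariances (Bickel and Levina, 2008; El Karoui, 2008). When the matrix changes over time, one must also decide which observations to average for each entry. Fryzlewicz (2010), referred to below as F10, makes this decision by thresholding studentised Haar coefficients, building on the Haar-Fisz methods of Fryzlewicz and Nason (2004) and Fryzlewicz et al. (2006). The main result of F10, its Theorem 3.3, states that on a suitably isolated interval of constancy the estimator recovers the zero pattern and converges at a rate governed by the length of that interval.

The proof in F10 first treats a constant matrix, using the large deviation theorem of Rudzkis et al. (1978). The random denominator of a Haar-Fisz coefficient is handled by conditioning, linearising, and solving a quadratic equation to balance two tails. Three further tail calculations concern the zero entries, the survival of the non-zero entries and the estimation error. For a time-varying matrix, a large Haar coefficient is found through Parseval's identity, a bound on the energy at the discarded scales and a pigeonhole argument. The calculations for the constant case are then repeated locally.

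We keep the plan of F10, which is to show that the coefficients inside the interval are removed while one coefficient survives at each neighbouring jump. We carry it out with three simplifications.

- **One tail bound.** All the tail calculations are instances of Proposition 2.1, which follows in a few lines from Taylor's formula and Ville's inequality. No large deviation theorem is needed, and there is no preliminary constant case.
- **Deterministic studentisation.** Lowering the squared threshold by one costs a factor of $e^{1/2}$ in probability. This leaves enough room to control the denominator by the triangle inequality.
- **One coefficient per jump.** We name a dyadic block and compute its expected coefficient exactly. This replaces the energy argument across scales.

The proof also covers two points that F10 passes over: the averaging intervals depend on the data, and the jumps contributed by different surviving wavelets must not cancel.

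One qualification is needed. F10 deduces its bound for the inverse by a perturbation step that is valid when the estimation error is small, but does not list this as an assumption. We state the condition, which holds eventually whenever the error bound tends to zero. Proposition 3.1 shows that it cannot simply be omitted.

Our comparisons refer to the 2010 manuscript. We have not seen the proofs in the journal version (Fryzlewicz, 2013), and know of no other proof.

Section 2 gives the model and the maximal inequality, Section 3 the estimator and the results, and the Appendix all the proofs.

## 2 Motivation

### 2.1 The multivariate model

We work in the setting of Section 3.1 of F10. Let $T$ be a power of two and let $p\ge2$. The vectors $\mathbf X_t=(X_{1,t},\dots,X_{p,t})^\top$, $t=1,\dots,T$, are independent, with
$$\mathbf X_t\sim N(\mathbf 0,\Sigma(t/T)),\qquad \Sigma(u)=(c_{i,l}(u))_{i,l=1}^p,\qquad c_{i,i}\equiv1 .$$
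Each $c_{i,l}$ is left-continuous and piecewise constant on $(0,1]$.

Fix $i\ne l$ and write $Y_t=X_{i,t}X_{l,t}$ and $c_t=c_{i,l}(t/T)$. Then $\mathbb EY_t=c_t\in[-1,1]$ and $\operatorname{Var}(Y_t)=1+c_t^2$. Since $|Y_t-c_t|\le1+\max(X_{i,t}^2,X_{l,t}^2)$, there is an absolute constant $b\ge1$ such that
$$\mathbb E\big(|Y_t-c_t|^3e^{|Y_t-c_t|/4}\big)\le b. \tag{1}$$

Calligraphic letters denote intervals of rescaled time and the matching italic letters their sample points, so that $I=\{t:t/T\in\mathcal I\}$. We write $|\mathcal I|$ for length, $|I|$ for cardinality, and $\bar Y_K=|K|^{-1}\sum_{t\in K}Y_t$.

### 2.2 Averages over data-dependent intervals

The estimator will average $Y_t$ over a random interval $K$ that lies between two fixed intervals. A tail bound for a fixed interval does not apply to such an average. The thresholds of F10 also leave no room for a loss in the exponent. The next inequality shows that uniformity in $K$ costs only a constant factor.

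**Proposition 2.1** *Let $I\subseteq H$ be finite intervals of integers, with $|I|=N$. Let $Z_t$, $t\in H$, be independent and centred, with $\mathbb EZ_t^2\le\sigma^2$ and $\mathbb E(|Z_t|^3e^{|Z_t|/4})\le b$. If $b,\sigma,z\ge1$ and $10bz^3\le\sqrt N$, then*
$$\mathbb P\Big(\max_{I\subseteq K\subseteq H}|\bar Z_K|\ge\frac{\sigma z}{\sqrt N}\Big)\le20\,e^{-z^2/2},$$
*where the maximum is over intervals $K$.*

The technique is classical. We apply Chernoff's method on $I$ and the inequality of Ville (1939) on either side of it; see Howard et al. (2020) for a general account of such arguments. The step that bounds an exponential moment of a supremum by running the supermartingale at a larger exponent appears, for example, in Proposition 35 of Grünwald et al. (2023).

## 3 Haar-Fisz estimation of the volatility matrix $\Sigma(u)$

### 3.1 The estimator and its consistency

Fix $\delta\in(0,1)$. A dyadic interval has the form $((k-1)2^{-j},k2^{-j}]\subseteq(0,1]$. A *block* is the set of sample points of a dyadic interval of length at least $T^{\delta-1}$. Thus each block has at least $T^\delta$ points, and there are fewer than $2T^{1-\delta}$ blocks. The Haar vector $\psi_B$ of a block $B$ equals $|B|^{-1/2}$ on its left half, $-|B|^{-1/2}$ on its right half and zero elsewhere. These vectors are orthonormal.

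The estimator of F10 has ones on the diagonal. Given thresholds $\lambda$ and $\lambda_1$, each off-diagonal entry is computed as follows.

1. For every block, put $d_B=\langle Y,\psi_B\rangle$. Call $B$ *retained* if $|d_B|>\lambda(1+\bar Y_B^2)^{1/2}$.
2. Form $\hat c(t)=T^{-1}\sum_sY_s+\sum_{B\text{ retained}}d_B\psi_B(t)$.
3. On each maximal interval $K$ on which $\hat c$ is constant, put $\tilde c=\bar Y_K$.
4. Put $\bar c^{(h)}_{i,l}=\tilde c\,\mathbb I(|\tilde c|>\lambda_1)$ and $\bar c^{(s)}_{i,l}=\operatorname{sign}(\tilde c)\max(|\tilde c|-\lambda_1,0)$.

The value at $t$ is assigned to all $u\in((t-1)/T,t/T]$. The resulting matrices are denoted by $\bar\Sigma^{(h)}(u)$ and $\bar\Sigma^{(s)}(u)$.

Let $\zeta,C,C_3>0$ and $\beta\in[0,1-\delta)$ be fixed. Let $p=O(T^\zeta)$, and let $a=a_{p,T}\in(0,1)$ satisfy $1/a=O(T^\zeta)$. We make the assumptions of F10.

**(i)** $\Sigma(u)$ equals a constant matrix $\Sigma(\mathcal I)$ on a dyadic interval $\mathcal I$ with $n:=T|\mathcal I|\ge T^\delta$. Each row of $\Sigma(\mathcal I)$ has at most $c_0=c_0(p)$ non-zero entries.

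**(ii)** Let $\mathcal H_{i,l}$ be the maximal interval of constancy of $c_{i,l}$ containing $\mathcal I$. Each endpoint of $\mathcal H_{i,l}$ other than $0$ and $1$ lies in a dyadic interval $\mathcal J$ of length at least $T^{\delta-1}$ which is disjoint from $\mathcal I$, contains no other breakpoint of $c_{i,l}$, and satisfies
$$\int_{\mathcal J}\Big\{c_{i,l}(u)-\frac1{|\mathcal J|}\int_{\mathcal J}c_{i,l}(v)\,dv\Big\}^2du\ge C_3T^{-\beta}. \tag{2}$$

**(iii)** With
$$\lambda_0=\sqrt{2\log\frac{p^2T^{1-\delta}}a},\qquad r_0=\sqrt{\frac{2\log(p^2/a)}n},\qquad r=2\sqrt{\frac{\log(pc_0/a)}n},$$
the thresholds satisfy
$$\lambda_0\le\lambda\le C\sqrt{\log T},\qquad r_0\le\lambda_1\le\min_{c_{i,l}(\mathcal I)\ne0}|c_{i,l}(\mathcal I)|-r.$$

Formula (4) of F10 has $|\mathcal J|$ where (2) has $1/|\mathcal J|$. This is a misprint: the condition is described there as being of variance type, and its proof uses it in the form (2).

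Below, $\|\cdot\|$ is the operator norm.

**Theorem 3.1** *(Hard thresholding.) In the model of Section 2.1, assume (i)–(iii). For all sufficiently large $T$, the following statements hold together with probability at least $1-86a$.*

*(a) $\bar\Sigma^{(h)}(u)$ is constant on $\mathcal I$. If $c_{i,l}(\mathcal I)=0$, then $\bar c^{(h)}_{i,l}(\mathcal I)=0$. If $i\ne l$ and $c_{i,l}(\mathcal I)\ne0$, then $\bar c^{(h)}_{i,l}(\mathcal I)$ is the mean of $X_{i,t}X_{l,t}$ over $t/T\in\mathcal K_{i,l}$, for an interval with $\mathcal I\subseteq\mathcal K_{i,l}\subseteq\mathcal H_{i,l}$.*

*(b) $\|\bar\Sigma^{(h)}(\mathcal I)-\Sigma(\mathcal I)\|\le c_0r$.*

*(c) If also $\lambda_{\min}(\Sigma(\mathcal I))\ge\epsilon_0>0$ and $c_0r\le\epsilon_0/2$, then $\bar\Sigma^{(h)}(\mathcal I)$ is positive definite and*
$$\|\bar\Sigma^{(h)}(\mathcal I)^{-1}-\Sigma(\mathcal I)^{-1}\|\le2\epsilon_0^{-2}c_0r .$$

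**Theorem 3.2** *(Soft thresholding.) Under the same assumptions and on the same event, $\bar\Sigma^{(s)}(u)$ is constant on $\mathcal I$ and has the same zeros as $\Sigma(\mathcal I)$. Its other off-diagonal entries are those of $\bar\Sigma^{(h)}(\mathcal I)$, moved towards zero by $\lambda_1$. Statements (b) and (c) hold for $\bar\Sigma^{(s)}$ with $r$ replaced throughout by $r+\lambda_1$.*

These correspond to Theorems 3.3 and 3.4 of F10. The upper bound on $\lambda$ is used only to detect jumps, so it can be dropped when $\Sigma(u)$ is constant. Taking $\mathcal I=(0,1]$ then gives Theorems 3.1 and 3.2 of F10, with the same qualification for the inverse. Small values of $T$ are covered by enlarging the constant $86$.

### 3.2 The condition for the inverse

The condition $c_0r\le\epsilon_0/2$ says exactly that the bound in (c) is at most $1/\epsilon_0$. Estimating $\Sigma(\mathcal I)^{-1}$ by the zero matrix already has error at most $1/\epsilon_0$, so only uninformative cases are excluded. The following example, which plays no part in the proofs of the theorems, shows that some restriction is necessary.

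**Proposition 3.1** *Let $p=c_0=T^3$, $a=T^{-3}$, $\mathcal I=(0,1]$, $\lambda=\lambda_0$, $\lambda_1=1/4$ and $\Sigma(u)\equiv\frac12(\mathrm{Id}+\mathbf 1\mathbf 1^\top)$. There is a $\kappa>0$ such that, for large $T$, the matrix $\bar\Sigma^{(h)}(1)$ has an eigenvalue in $[-1/p,1/p]$ with probability at least $\kappa/T$.*

Here (i)–(iii) hold for large $T$, and $\lambda_{\min}(\Sigma)=1/2$. Yet, with probability of larger order than $a$, the estimate is singular or its inverse has error at least $p-2$. Since $c_0r=6p\sqrt{\log T/T}=o(p)$, no bound of the form $C_2c_0r$ holds for the inverse with probability $1-O(a)$.

## A Proofs

**Proof of Proposition 2.1.** Put $y=z/\sqrt N$ and $W_t=\exp(yZ_t/\sigma-y^2)$, and note that $y\le by\le1/10$. Taylor's inequality $e^x\le1+x+x^2/2+|x|^3e^{|x|}/6$ gives
$$\log\mathbb EW_t^q\le(q^2/2-q)y^2+by^3\qquad\text{for }q\in\{1,3/2\}.$$
Hence
$$\mathbb E\prod_{t\in I}W_t\le e^{1/10-z^2/2}\qquad\text{and}\qquad\mathbb EW_t^{3/2}\le1 .$$

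Let $M_+$ be the largest partial product of the $W_t$, starting just to the right of $I$ and moving outwards, with the empty product included. Define $M_-$ in the same way on the left. Ville's inequality states that a non-negative supermartingale started at one ever reaches a level $x$ with probability at most $1/x$. Applied to the partial products of $W_t^{3/2}$, it gives $\mathbb P(M_\pm\ge x)\le x^{-3/2}$. Therefore $\mathbb EM_\pm\le1+\int_1^\infty x^{-3/2}dx=3$.

If $\bar Z_K\ge\sigma y$ for some $K$, then
$$1\le\prod_{t\in K}W_t\le M_-M_+\prod_{t\in I}W_t .$$
The three factors on the right are independent. By Markov's inequality, this event has probability at most $9e^{1/10-z^2/2}\le10e^{-z^2/2}$. The same argument applies to $-Z_t$. $\square$

**Proof of Theorem 3.1.** Throughout, $T$ is large. We may assume $c_0\le p$, since replacing $c_0$ by $\min(c_0,p)$ preserves the assumptions and strengthens the conclusions.

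*The event.* Put $z_0=(\lambda_0^2-1)^{1/2}$ and $\sigma_B=\max_{t\in B}(1+c_t^2)^{1/2}\le\sqrt2$. Consider the event that, for all pairs $i<l$, all blocks $B$ and all intervals $K$ with $I\subseteq K\subseteq H_{i,l}$,
$$|d_B-\mathbb Ed_B|<\sigma_Bz_0,\qquad|\bar Y_B-\mathbb E\bar Y_B|<\sigma_Bz_0T^{-\delta/2}, \tag{3}$$
$$|\bar Y_K-c_{i,l}(\mathcal I)|<\begin{cases}r_0&\text{if }c_{i,l}(\mathcal I)=0,\\ r&\text{otherwise.}\end{cases} \tag{4}$$

In view of (1), we can apply Proposition 2.1 to $Z_t=\pm(Y_t-c_t)$. For (3), take both of its intervals equal to $B$ and $(\sigma,z)=(\sigma_B,z_0)$, once with the signs of $\psi_B$ and once with all signs positive. For the two cases of (4), take $(\sigma^2,z^2)=(1,2\log(p^2/a))$ and $(2,2\log(pc_0/a))$. In each application $z=O(\sqrt{\log T})$ and $N\ge T^\delta$, so $10bz^3\le\sqrt N$. The event therefore fails with probability at most
$$20\Big\{\frac{p^2}2\cdot2T^{1-\delta}\cdot2\cdot\frac{e^{1/2}a}{p^2T^{1-\delta}}+\frac{p^2}2\cdot\frac a{p^2}+\frac{pc_0}2\cdot\frac a{pc_0}\Big\}\le86a .$$
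We work on this event and fix a pair $i<l$.

*No block inside $I$ is retained.* If $B\subseteq I$, then $\mathbb Ed_B=0$ and $\sigma_B^2=1+(\mathbb E\bar Y_B)^2$. The function $x\mapsto(1+x^2)^{1/2}$ is 1-Lipschitz, so (3) gives
$$\lambda^2(1+\bar Y_B^2)\ge\lambda_0^2\sigma_B^2(1-z_0T^{-\delta/2})^2\ge\sigma_B^2(\lambda_0^2-1)>d_B^2,$$
where we used $2\lambda_0^3T^{-\delta/2}\le1$. The Haar vector of every other block is constant on $I$, because $\mathcal I$ is dyadic. Hence $I$ lies in a maximal interval of constancy $K$ of $\hat c$. Let $\mathcal K_{i,l}=\bigcup_{t\in K}((t-1)/T,t/T]$.

*A block across each neighbouring jump is retained.* Take $\mathcal J$ as in (ii), and let $\Delta\le2$ be the absolute size of its jump. The jump divides $\mathcal J$ into two pieces. Choose one with the smaller number of sample points, say $m$. Its length is at most $(m+1)/T$. Centring at the value on the other piece can only increase the integral in (2), so
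$$\Delta^2m\ge C_3T^{1-\beta}-4 .$$
In particular $m\ge T^\delta$, since $1-\beta>\delta$.

As $2m\le|J|$, there is a block $B\subseteq J$ at the chosen end of $J$ with $2m\le|B|<4m$. The $m$ points all lie in one half of $B$. Thus $B$ straddles the jump, and
$$|\mathbb Ed_B|=\frac{\Delta m}{\sqrt{|B|}}>\frac{\Delta\sqrt m}2\ge4\lambda ,$$
because $\lambda\le C\sqrt{\log T}$. By (3), $|d_B|>4\lambda-\sqrt2z_0>2\lambda$ and $|\bar Y_B|\le1+\sqrt2z_0T^{-\delta/2}\le\sqrt3$. So $B$ is retained.

*The interval $K$ does not cross these jumps.* Fix a family $\mathcal R$ of blocks and a $t<T$ such that some member of $\mathcal R$ contains exactly one of $t$ and $t+1$. When $\mathcal R$ is the retained family,
$$\hat c(t+1)-\hat c(t)=\langle Y,w\rangle,\qquad w=\sum_{B\in\mathcal R}\{\psi_B(t+1)-\psi_B(t)\}\psi_B .$$
The fixed vector $w$ is non-zero by orthonormality. The $Y_s$ are independent and have no atoms, so $\langle Y,w\rangle\ne0$ almost surely. There are finitely many choices of $(\mathcal R,t)$. Hence, after discarding a null set, $\hat c$ changes value at every boundary between a retained block and its complement.

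The block found above straddles the jump and is disjoint from $I$. Its boundary facing $I$ therefore separates $K$ from the jump, and $\mathcal I\subseteq\mathcal K_{i,l}\subseteq\mathcal H_{i,l}$.

*Conclusion.* On $I$ we have $\tilde c=\bar Y_K$, and (4) applies to this $K$. If $c_{i,l}(\mathcal I)=0$, then $|\tilde c|<r_0\le\lambda_1$ and the entry is set to zero. Otherwise $|\tilde c|>|c_{i,l}(\mathcal I)|-r\ge\lambda_1$ and the entry is kept. This proves (a).

The matrix $E=\bar\Sigma^{(h)}(\mathcal I)-\Sigma(\mathcal I)$ is symmetric. Each of its rows has at most $c_0$ non-zero entries, all smaller than $r$ in absolute value. Bounding $\|E\|$ by the largest absolute row sum, as in Bickel and Levina (2008), proves (b).

Under the conditions of (c), $\lambda_{\min}(\bar\Sigma^{(h)}(\mathcal I))\ge\epsilon_0-\|E\|\ge\epsilon_0/2$. Statement (c) follows from
$$\bar\Sigma^{(h)}(\mathcal I)^{-1}-\Sigma(\mathcal I)^{-1}=-\bar\Sigma^{(h)}(\mathcal I)^{-1}E\,\Sigma(\mathcal I)^{-1}.\qquad\square$$

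**Proof of Theorem 3.2.** We have just shown that $|\tilde c|<\lambda_1$ at the zero entries and $|\tilde c|>\lambda_1$ at the other off-diagonal entries. Soft thresholding sets the former to zero. It moves the latter towards zero by $\lambda_1$, leaving them non-zero with errors below $r+\lambda_1$. The last two paragraphs of the preceding proof now apply with $r+\lambda_1$ in place of $r$. $\square$

**Proof of Proposition 3.1.** Let $S=T^{-1}\sum_t\mathbf X_t\mathbf X_t^\top$ and $M=S+\operatorname{diag}(1-S_{ii})$. By Theorem 3.1(a), $\bar\Sigma^{(h)}(1)=M$ outside an event of probability at most $86T^{-3}$, so it suffices to treat $M$. We first find a moderately small eigenvalue, and then make it smaller by rescaling the data.

Write the $i$th series as $(F+G_i)/\sqrt2$, where $F,G_1,\dots,G_p$ are independent standard normal vectors in $\mathbb R^T$. Given $F$, the variables $2TS_{ii}$ are independent copies of $(\|F\|_2+g)^2+Q$, with $g\sim N(0,1)$ and $Q\sim\chi^2_{T-1}$ independent. By Chebyshev's inequality, each of $\|F\|_2^2$ and $Q$ lies within $2\sqrt T$ of $T$ with probability at least $1/2$. When both do,
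$$|(\|F\|_2+g)^2+Q-2T|\le2/T$$
for all $g$ in a subinterval of $[-3,3]$ of length at least $T^{-3/2}$. For such $F$, the number of indices with $|S_{ii}-1|\le T^{-2}$ is therefore binomial, with mean at least a constant multiple of $T^{3/2}$. Unconditionally, it exceeds $T$ with probability at least $1/2-o(1)$.

In that case, since $S$ has rank at most $T$, some unit vector $v$ supported on these indices satisfies $Sv=0$. Then $\|Mv\|_2\le T^{-2}$, so $M$ has an eigenvalue $\mu$ with $|\mu|\le T^{-2}$.

Now put $R=T^{-4}\sum_t\mathbf X_t^\top\Sigma^{-1}\mathbf X_t$, so that $T^4R\sim\chi^2_{T^4}$, and write $M=\mathrm{Id}+RA$. The matrix $A$ is unchanged by rescaling the data. It is therefore independent of $R$, as the direction of a standard normal vector is independent of its length.

Chebyshev's inequality gives $|R-1|\le4T^{-2}$ with probability at least $7/8$. Taking $q=R/(1-\mu)$ shows that, with probability at least $1/4$, the matrix $A$ has an eigenvalue $-1/q$ with $|q-1|\le6T^{-2}$. The existence of such an eigenvalue depends on $A$ alone.

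Condition on such an $A$ and fix the least such $q$. By Stirling's formula, the density of $R$ is at least a constant multiple of $T^2$ on $[1-7T^{-2},1+7T^{-2}]$. The eigenvalue $1-R/q$ of $M$ thus lies in $[-1/p,1/p]$ with conditional probability at least a constant multiple of $T^2/p=1/T$. $\square$
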